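# A Short Proof of Posterior Consistency, with Semi-parametric Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general consistency theorem of Wu and Ghosal (2008) concerns independent observations and a set of parameters that can be tested with exponentially small errors, apart from a subset of exponentially small prior mass. It states that the posterior probability of this set vanishes almost surely if the prior charges Kullback-Leibler neighborhoods of the truth. A second moment condition is added when the observations are not identically distributed. We prove both cases, at full strength, by one elementary argument. We select a single parameter value at which the posterior behaves well, and change measure to the truth at sample sizes that are powers of two. No lower bound for the marginal likelihood and no strong law of large numbers is used. We also give short proofs, under the same or weaker assumptions, of their theorems for multiple regression with random covariates and for the exponential frailty model.

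*AMS (2000) subject classification.* Primary 62G20; secondary 62C10, 62F15.

*Keywords and phrases.* Consistency, change of measure, exponentially consistent test, Kullback-Leibler property, multiple regression, frailty.

## 1 Introduction

In a semi-parametric model the posterior distribution is rarely available in closed form, so its consistency is usually deduced from a general criterion. The criterion of Schwartz (1965) asks for suitable tests and for prior mass in Kullback-Leibler neighborhoods of the truth. Barron (1988) allowed a set of exponentially small prior mass to go untested, and Amewou-Atisso *et al.* (2003) treated non-identically distributed observations. Theorems 2.1 and 2.2 of Wu and Ghosal (2008) form the general result on which all their applications rest. They are stated there as extensions of this earlier work, without a separate proof.

The established proof writes the posterior probability as a ratio of integrated likelihood ratios. The tests bound the numerator. The denominator must then be bounded below for every large $n$. This is done by combining a strong law of large numbers with an integration over a Kullback-Leibler neighborhood, through Fatou's lemma or Jensen's inequality. The identically distributed case uses one of Kolmogorov's strong laws, and the other case uses the other. See Ghosh and Ramamoorthi (2003, Lemma 4.4.1) and Ghosal and van der Vaart (2017, Chapter 6). The martingale and affinity approaches of Walker (2004) and Choi and Ramamoorthi (2008) change the treatment of the numerator but keep this lower bound.

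In this paper the lower bound is removed, by means of two observations.

1. The tests force the posterior to behave well, at an exponential rate, under almost every parameter drawn from the prior. A Kullback-Leibler neighborhood is not a null set, so it contains one such parameter. It is enough to compare the truth with that one parameter.
2. A statistic of the first $n$ observations is also a statistic of the first $2^k$ observations when $2^k\ge n$. The comparison is therefore needed only at powers of two, where a variance computation replaces the strong law.

The only convergence principle used is that a nonnegative random series with finite expectation has terms tending to zero almost surely.

The closest earlier work is Kleijn (2017), who transfers statements from prior predictive distributions to the truth by "remote contiguity", developing an idea of Barron (1988). Our identity (2.1) is the Bayes identity behind his Lemma 2.2. The change of measure from a single distribution appears in his Example 3.2, where it is combined with the law of large numbers. His consistency theorem uses the predictive distribution of a set of parameters. Truncation and geometric subsequences are classical devices; see Etemadi (1981). Our contribution is the selection of a single parameter together with the delayed change of measure, which we have not found in the literature.

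Section 2 contains the whole proof of the general theorem. Sections 3 and 4 reprove Theorems 3.1, 3.2 and 4.1 of Wu and Ghosal (2008) without model-specific tests. Two lemmas for these applications are proved in the appendix.

## 2 Consistency of Posterior

Let $\Pi$ be a prior on a measurable space $\Xi$. Given $\xi\in\Xi$, the observations $O_1,O_2,\ldots$ are independent, and $O_i$ has density $p_{\xi,i}$ with respect to a $\sigma$-finite measure $\nu_i$. The densities are jointly measurable in the parameter and the observation. The true densities are $p_{0,i}$. Write $P_\xi,\mathrm E_\xi$ and $P_0,\mathrm E_0$ for the corresponding probabilities and expectations, and put

$$
Z_i(\xi)=\log\frac{p_{0,i}(O_i)}{p_{\xi,i}(O_i)},\qquad
K_i(\xi)=\mathrm E_0Z_i(\xi),\qquad
V_i(\xi)=\mathrm E_0\{Z_i(\xi)^+\}^2 .
$$

We call the model *i.i.d.* if the sample spaces, dominating measures and densities do not depend on $i$. For densities $f$ and $g$, let $K(f,g)=\int f\log(f/g)$.

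For a measurable $\mathscr W\subset\Xi$, define

$$
m_n=\int_\Xi\prod_{i\le n}p_{\xi,i}(O_i)\,d\Pi(\xi),\qquad
\pi_n=\Pi(\mathscr W\mid O_1,\ldots,O_n)=\frac1{m_n}\int_{\mathscr W}\prod_{i\le n}p_{\xi,i}(O_i)\,d\Pi(\xi).
$$

We set $\pi_n=1$ if $m_n$ is $0$ or $\infty$. Thus $\pi_n\to0$ includes the assertion that the posterior is well defined for large $n$.

**Theorem 2.1.** *Suppose that there are measurable sets $\Xi_n\subset\Xi$, tests $\Phi_n=\Phi_n(O_1,\ldots,O_n)\in[0,1]$ and constants $C,c>0$ such that*

(i) *$\mathrm E_0\Phi_n\le Ce^{-cn}$, and $\mathrm E_\xi(1-\Phi_n)\le Ce^{-cn}$ for all $\xi\in\mathscr W\cap\Xi_n$;*

(ii) *$\Pi(B_\delta)>0$ for all $\delta>0$, where either*

&emsp;(a) *the model is i.i.d. and $B_\delta=\{\xi:K_1(\xi)<\delta\}$, or*

&emsp;(b) *$B_\delta=\{\xi:K_i(\xi)<\delta\text{ for all }i,\ \sum_iV_i(\xi)/i^2<\infty\}$;*

(iii) *$\Pi(\Xi_n^c)\le Ce^{-cn}$.*

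*Then $\pi_n\to0$ a.s. $P_0$.*

Take $\xi=(a(\cdot),\theta)$ and $\Xi_n=\mathscr A_n\times[m_n',M_n']^d$, the sieve of Wu and Ghosal (2008). Case (a), with $O_i=(X_i,Y_i)$, is then their Theorem 2.1. Case (b), with $O_i=Y_i$, is their Theorem 2.2.

The proof needs one lemma.

**Lemma 2.1.** *Let $Z_i$ be independent real random variables with $\mathrm Ee^{-Z_i}\le1$ and $\mathrm EZ_i\le\delta$. Suppose that they are identically distributed, or that $\sum_i\mathrm E(Z_i^+)^2/i^2<\infty$. Then*

$$
\limsup_{k\to\infty}\,2^{-k}\sum_{i\le2^k}Z_i\le\delta\quad\text{a.s.}
$$

**Proof.** Put $T_i=\min(Z_i,i)$, so that $\mathrm ET_i\le\delta$. We first check that $\sum_i\mathrm ET_i^2/i^2<\infty$. For the negative parts, $(T_i^-)^2\le e^{-Z_i}$ has mean at most $1$. For the positive parts, use the assumed bound or, in the identically distributed case, use $\mathrm EZ_1^+<\infty$ and

$$
\sum_{i\ge1}\min(z/i,1)^2\le\int_0^\infty\min(z/u,1)^2\,du=2z,\qquad z\ge0 .
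$$

Now let $S_k=2^{-k}\sum_{i\le2^k}(T_i-\mathrm ET_i)$. By independence,

$$
\mathrm E\sum_kS_k^2\le\sum_i\mathrm ET_i^2\sum_{k:\,2^k\ge i}4^{-k}\le\frac43\sum_i\frac{\mathrm ET_i^2}{i^2}<\infty .
$$

Hence $S_k\to0$ and $T_i/i\to0$ a.s. The second limit gives $T_i=Z_i$ for all large $i$, and the first then gives the claim. □

**Proof of Theorem 2.1.** Put $G_n=(1-\Phi_n)\pi_n$. By Tonelli's theorem, the definition of $\pi_n$, and Conditions (i) and (iii),

$$
\int\mathrm E_\xi G_n\,d\Pi(\xi)=\int G_nm_n\,d\nu_1\cdots d\nu_n=\int_{\mathscr W}\mathrm E_\xi(1-\Phi_n)\,d\Pi(\xi)\le2Ce^{-cn}. \tag{2.1}
$$

Therefore $\sum_ne^{cn/2}\mathrm E_\xi G_n<\infty$ for $\Pi$-almost every $\xi$. By Condition (ii), we can fix one such $\xi$ in $B_{c/8}$.

Let $N=N(n)$ be the power of two with $n\le N<2n$, and let

$$
R_N=\prod_{i\le N}\frac{p_{\xi,i}(O_i)}{p_{0,i}(O_i)} .
$$

Since $G_n$ is a nonnegative function of $O_1,\ldots,O_N$, we have $\mathrm E_0(R_NG_n)\le\mathrm E_\xi G_n$. Consequently

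$$
\mathrm E_0\sum_n\big(\Phi_n+e^{cn/2}R_{N(n)}G_n\big)<\infty ,
$$

and the terms of this series tend to zero a.s. $P_0$.

Lemma 2.1 applies to $Z_i(\xi)$ with $\delta=c/8$. It shows that, a.s. $P_0$, $R_N\ge e^{-cN/4}\ge e^{-cn/2}$ for all large $n$. For these $n$,

$$
\pi_n\le\Phi_n+G_n\le\Phi_n+e^{cn/2}R_NG_n\to0 .\qquad\square
$$

For the applications we use the following known consequence. It combines Schwartz's weak consistency theorem with what Bariletto, Flores and Walker (2025) call sequential identifiability. We include the proof.

**Corollary 2.1.** *Consider an i.i.d. model with observations in a Euclidean space, a metrizable $\Xi$ with its Borel $\sigma$-field, and true parameter $\xi_0\in\Xi$. Suppose that*

(i) *$\Pi\{K_1<\delta\}>0$ for all $\delta>0$;*

(ii) *$\xi_k\to\xi_0$ whenever the law of $O_1$ under $\xi_k$ converges weakly to its law under $\xi_0$.*

*Then the posterior is consistent at $\xi_0$, that is, $\Pi(\mathscr N\mid O_1,\ldots,O_n)\to1$ a.s. $P_0$ for every open $\mathscr N\ni\xi_0$.*

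**Proof.** The weak topology is metrizable. By (ii), some weak neighborhood of the true law therefore contains no law with $\xi\notin\mathscr N$. So there are $\epsilon>0$ and continuous $[0,1]$-valued functions $g_1,\ldots,g_J$ such that each $\xi\notin\mathscr N$ satisfies $\mathrm E_\xi g_j(O_1)\ge\mathrm E_0g_j(O_1)+\epsilon$ for some $j$. (Include $1-g$ in the list along with each $g$.)

Reject when $n^{-1}\sum_{i\le n}g_j(O_i)>\mathrm E_0g_j(O_1)+\epsilon/2$ for some $j$. By the inequality of Hoeffding (1963), both error probabilities are at most $Je^{-n\epsilon^2/2}$. Apply Theorem 2.1 with $\mathscr W=\mathscr N^c$ and $\Xi_n=\Xi$. □

## 3 Multiple Regression

Let $Y_i=\alpha+X_i^T\beta+\varepsilon_i$, where the $X_i\in\mathbb R^d$ are i.i.d. with law $Q$, and the errors are i.i.d. with density $f$, independently of the covariates. The prior is $\tilde\Pi\times\mu$, with $\tilde\Pi$ for $f$ and $\mu$ for $(\alpha,\beta)$. Densities carry the weak topology. Throughout this section we assume:

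**(R)** $Q$ has compact support and is not concentrated on an affine hyperplane, and $(\alpha_0,\beta_0)$ is in the support of $\mu$.

Wu and Ghosal (2008) require $Q$ to charge every open orthant. This implies our hyperplane condition, because a nonzero affine function has no zero in an orthant where its nonzero terms share a sign.

For fixed $0<\tau<1$, let $\mathscr F$ be the class of densities with $\int_{-\infty}^0f=\tau$.

**Theorem 3.1.** *Assume* (R), *let $\tilde\Pi$ be a prior on $\mathscr F$, and suppose that*

(i) *$f_0\in\mathscr F$ is continuous and $f_0(0)>0$;*

(ii) *for every small $\eta>0$ there are a density $g_\eta$ and a constant $C_\eta$ with $f_0(y-s)\le C_\eta g_\eta(y)$ for all $y$ and all $|s|<\eta$, and $C_\eta\to1$ as $\eta\to0$;*

(iii) *$\tilde\Pi\{K(g_\eta,f)<\delta\}>0$ for all small $\eta$ and all $\delta>0$.*

*Then the posterior is consistent at $(f_0,\alpha_0,\beta_0)$.*

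The next lemma, proved in the appendix, supplies Condition (ii) of Corollary 2.1.

**Lemma 3.1.** *Assume* (R), *and let the law of $(X,Y)$ under $(f_k,\alpha_k,\beta_k)$ converge weakly to its law under $(f_0,\alpha_0,\beta_0)$. Suppose that either*

(a) *$f_0$ and all $f_k$ lie in $\mathscr F$, $f_0$ is continuous and $f_0(0)>0$, or*

(b) *$f_0$ and all $f_k$ are symmetric about zero.*

*Then $(f_k,\alpha_k,\beta_k)\to(f_0,\alpha_0,\beta_0)$.*

**Proof of Theorem 3.1.** Only the Kullback-Leibler condition remains. With $s(x)=\alpha-\alpha_0+x^T(\beta-\beta_0)$,

$$
K_1(f,\alpha,\beta)=\int K\big(f_0(\cdot+s(x)),f\big)\,dQ(x). \tag{3.1}
$$

For $(\alpha,\beta)$ near $(\alpha_0,\beta_0)$, we have $|s(x)|<\eta$ on the support of $Q$.

We argue as in Lemma 4.1 of Amewou-Atisso *et al.* (2003). If $p,g,f$ are densities and $p\le Cg$, then

$$
K(p,f)\le\log C+C\int g\log_+\frac gf\le\log C+C\Big\{K(g,f)+\int(f-g)^+\Big\},
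$$

where we used $g\log(f/g)\le f-g$ on $\{f>g\}$. By Pinsker's inequality, $\int(f-g)^+\le\sqrt{K(g,f)/2}$.

Apply this with $g=g_\eta$ and $C=C_\eta$. Taking first $\eta$ and then $K(g_\eta,f)$ small makes (3.1) as small as we wish on a set of positive prior probability. Corollary 2.1 finishes the proof. □

Now let $\phi_h$ be the normal density with mean zero and standard deviation $h>0$. Let $\tilde\Pi$ be induced by a prior on $(h,P)$, such as one under which $P$ is a Dirichlet process, through

$$
f(y)=\tfrac12\int\{\phi_h(y-t)+\phi_h(y+t)\}\,dP(t).
$$

**Theorem 3.2.** *Assume* (R). *Suppose that $\int y^2f_0(y)\,dy<\infty$, that $\int t^2dP(t)<\infty$ a.s. under the prior, and that $\tilde\Pi\{K(f_0,f)<\delta\}>0$ for all $\delta>0$. Then the posterior is consistent at $(f_0,\alpha_0,\beta_0)$.*

**Proof.** By Pinsker's inequality, $f_0$ is an $L_1$-limit of symmetric densities, and so is symmetric. Lemma 3.1(b) therefore applies.

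Fix $f$ with $K(f_0,f)<\delta$ and $\int t^2dP<\infty$. It is continuous, and Jensen's inequality gives

$$
\log\phi_h(0)-\frac{y^2+\int t^2dP}{2h^2}\le\log f(y)\le\log\phi_h(0).
$$

By dominated convergence, $K(f_0(\cdot+s),f)=K(f_0,f(\cdot-s))\to K(f_0,f)$ as $s\to0$. Hence (3.1) is less than $\delta$ for $(\alpha,\beta)$ in a neighborhood of $(\alpha_0,\beta_0)$, which may depend on $f$. Fubini's theorem gives $\Pi\{K_1<\delta\}>0$, and Corollary 2.1 applies. □

## 4 Exponential Frailty Model

Let $W$ have distribution $F$ on $(0,\infty)$. Given $W=w$, let $X$ and $Y$ be independent exponential variables with rates $w$ and $\lambda w$, where $\lambda>0$. We observe i.i.d. copies of $(X,Y)$, whose density is

$$
f_{F,\lambda}(x,y)=\int\lambda w^2e^{-w(x+\lambda y)}\,dF(w),\qquad x,y>0 .
$$

Put $f_0=f_{F_0,\lambda_0}$. The prior is $\tilde\Pi\times\mu$ for $(F,\lambda)$, and $F$ carries the weak topology.

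**Theorem 4.1.** *Suppose that $x$, $y$ and $\log f_0(x,y)$ are $f_0$-integrable, that $F_0$ is in the weak support of $\tilde\Pi$, and that $\lambda_0$ is in the support of $\mu$. Then the posterior is consistent at $(F_0,\lambda_0)$.*

We use the following lemma, proved in the appendix.

**Lemma 4.1.** *Under the integrability conditions of Theorem* 4.1, *$K(f_0,f_{F_k,\lambda_k})\to0$ whenever $(F_k,\lambda_k)\to(F_0,\lambda_0)$.*

**Proof of Theorem 4.1.** By Lemma 4.1, each Kullback-Leibler neighborhood contains a neighborhood of $(F_0,\lambda_0)$, and so has positive prior probability. For Condition (ii) of Corollary 2.1, note that

$$
P_{F,\lambda}(X<Y)=\frac1{1+\lambda},\qquad P_{F,\lambda}(X>x)=\int e^{-wx}\,dF(w).
$$

Both events have boundaries of true probability zero. Weak convergence of the laws of $(X,Y)$ therefore gives $\lambda_k\to\lambda_0$ and pointwise convergence of the Laplace transforms of $F_k$ to that of $F_0$. By the continuity theorem (Feller, 1971, Section XIII.1), $F_k\to F_0$ weakly. □

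**Remark 4.1.** Theorem 4.1 of Wu and Ghosal (2008) also assumes $\int w^2dF_0(w)<\infty$ and an exponential prior bound on the tails of $F$. Neither is needed. Likewise, our Theorem 3.2 omits their assumption that $\log f_0$ is $f_0$-integrable.

## 5 Discussion

The usual proof of Schwartz's theorem is already short, so the gain in Section 2 lies mainly in what the proof requires. It does not estimate the denominator of the posterior, it uses the likelihood ratio of only one parameter, and it treats both sampling schemes together. Kolmogorov's strong laws are replaced by Lemma 2.1, which needs neither a maximal inequality nor an interpolation between powers of two.

In the applications, the model-specific tests and the entropy calculation of the original proofs are replaced by identifying weak limits. We have not reconsidered the models in Sections 5–8 of Wu and Ghosal (2008), or their remarks on fixed covariates in particular models.

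## 6 Appendix

**Proof of Lemma 3.1.** Let $F_k$ and $F_0$ be the distribution functions of $f_k$ and $f_0$. Put

$$
v_k=(\alpha_k-\alpha_0,\ \beta_k-\beta_0),\qquad s_k(x)=\alpha_k-\alpha_0+x^T(\beta_k-\beta_0),\qquad e=Y-\alpha_0-X^T\beta_0 .
$$

Under the $k$th law, $e=\varepsilon+s_k(X)$ with $\varepsilon\sim F_k$ independent of $X$. Under the true law, $e\sim F_0$ is independent of $X$.

Suppose that $v_k\not\to0$. Pass to a subsequence along which $\|v_k\|$ is bounded away from zero and $v_k/\|v_k\|$ converges. By (R), the affine function whose coefficients are this limit is nonzero at some point of the support of $Q$. Hence there are $s>0$ and an open ball $A$ with $Q(A)>0$ such that either $s_k\ge s$ on $A$ for all large $k$, or $s_k\le-s$ on $A$ for all large $k$. Replacing $Y$ by $-Y$ and $\tau$ by $1-\tau$ if necessary, assume the former.

Under the $k$th law, the event $\{X\in A,\ e<t+s\}$ is contained in $\{X\in A,\ \varepsilon<t\}$. The former event is an open set of values of $(X,Y)$. The portmanteau theorem and division by $Q(A)$ therefore give

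$$
F_0(t+s)\le\liminf_kF_k(t)\qquad\text{for every }t. \tag{6.1}
$$

In case (a), taking $t=0$ gives $F_0(s)\le\tau=F_0(0)$. This is impossible, since $f_0$ is positive near zero.

In case (b), adding (6.1) at $t$ and at $-t$ gives $F_0(t+s)+F_0(s-t)\le1$. By symmetry, $F_0(t+s)\le F_0(t-s)$ for every $t$, which is impossible for a distribution function.

Thus $v_k\to0$, and $s_k\to0$ uniformly on the support of $Q$. The law of $e$ converges weakly to $F_0$. By Slutsky's theorem, so does the law $F_k$ of $e-s_k(X)$. □

**Proof of Lemma 4.1.** Write $f_k=f_{F_k,\lambda_k}$. For fixed $x,y>0$, the functions $w\mapsto\lambda_kw^2e^{-w(x+\lambda_ky)}$ converge uniformly on $(0,\infty)$ to the bounded continuous function with $\lambda_0$ in place of $\lambda_k$. Hence $f_k\to f_0$ pointwise, and $f_0>0$.

Choose $0<u<v<\infty$ such that $F_0$ gives the open interval $(u,v)$ mass greater than $1/2$. For large $k$, so does $F_k$, and $\lambda_0/2\le\lambda_k\le2\lambda_0$. Thus

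$$
f_k(x,y)\ge\tfrac14\lambda_0u^2e^{-v(x+2\lambda_0y)} .
$$

It follows that $\log_+(f_0/f_k)\le|\log f_0|+M(1+x+y)$ for a constant $M$. This bound is $f_0$-integrable, so dominated convergence gives

$$
0\le K(f_0,f_k)\le\int f_0\log_+(f_0/f_k)\to0 .\qquad\square
$$

## References

Amewou-Atisso, M., Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (2003). Posterior consistency for semi-parametric regression problems. *Bernoulli* **9**, 291–312.

Bariletto, N., Flores, B. and Walker, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, Department of Statistics, University of Illinois.

Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3**, 170–186.

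Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. Verw. Gebiete* **55**, 119–122.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press.

Ghosh, J. K. and Ramamoorthi, R. V. (2003). *Bayesian Nonparametrics.* Springer, New York.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Kleijn, B. J. K. (2017). On the frequentist validity of Bayesian limits. arXiv:1611.08444, version of November 2017.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.

Wu, Y. and Ghosal, S. (2008). Posterior consistency for some semi-parametric problems. *Sankhyā* **70**, Part 3.
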